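# Estimation of a Density Function at a Point at All High Confidence Levels Simultaneously

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Independent observations $X_1,\dots,X_n$ are drawn from an unknown density $f$ on the line, and its value at a given point $A$ is wanted. Weiss and Wolfowitz [1] judge an estimator by the probability that it falls within a given distance of $f(A)$. Their main result, (2.22) and (2.25) of [1], is that a single estimator is asymptotically as good, *at every normalized distance* $r$, as any regular competitor which uses only the observations within $n^{-\alpha}$ of $A$. They ask that this restriction, their Assumptions I and II, be removed.

We shall admit all estimators, randomized or not, and compare them by their worst performance over a class of densities whose constants are known. It turns out that no estimator is then best for every $r$. We determine how good one estimator can be for all large $r$ together. The answer for the classes $W_2$ and $W_3$ of [1] differs from that for $W_1$.

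Take $A=0$. Let $s,L,h>0$, $0<a_1<b$ and $2hb<1$, and let $m$ be the largest integer less than $s$. The class $W$ consists of the densities such that $a_1\le f(0)\le b$ and, for some polynomial $p_f$ of degree at most $m$,

$$|f(y)-p_f(y)|\le L|y|^s\qquad(|y|<h).\tag{1.1}$$

The class $W_i$ of [1] corresponds to $s=i+a$, $L=a_4$, $b=a_1'$, with some further conditions on derivatives. The densities used in our lower bounds satisfy these conditions, so everything below also holds with $W_i$ in place of $W$.

Put $\psi_n=n^{-s/(2s+1)}$. For a sequence of estimators $T=\{T_n\}$ let

$$R_n(T,r)=\sup_{f\in W}P\{|T_n-f(0)|>r\psi_n\},\qquad R_n^*(r)=\inf_T R_n(T,r).$$

Let $\overline R(T,r)$ and $\underline R(T,r)$ be the upper and lower limits of $R_n(T,r)$ as $n\to\infty$.

Let $\mathcal F$ be the set of functions $F=p+u$ on the line, where $p$ is a polynomial of degree at most $m$ and $|u(t)|\le|t|^s$. Let $G$ be the least $L^2$ norm of an $F\in\mathcal F$ with $F(0)=1$. For $s\le2$ we shall see that $G^2=4s^2/((s+1)(2s+1))$. Write $\Phi$ for the standard normal distribution function, and

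$$q=1+\frac1{2s},\qquad \gamma=\frac1{2s+1},\qquad v^2=bL^{1/s},\qquad z(r)=\frac{Gr^q}{v}.$$

**Theorem.** *Fix $r_1>0$ and put $D(r)=2z\big((r+r_1)/2\big)$.*

*(a) Let $s>0$ and let $\lambda$ be real. If $\overline R(T,r_1)\le\Phi(-\lambda)$, then $\underline R(T,r)\ge\Phi(\lambda-D(r))$ for every $r>0$.*

*(b) Let $s>2$, let $\lambda\ge3$ be a constant, and put $\delta=C_se^{-\lambda^2/2}$, where $C_s$ depends only on $s$. For any $T$ there are an estimator $\hat f$ and numbers $r_0,c>0$ such that, for all large $n$,*

$$P\big\{|\hat f_n-f(0)|\le\max(|T_n-f(0)|,\,r_1\psi_n)\big\}\ge1-\delta\quad\text{for every }f\in W,\tag{1.2}$$

$$R_n(\hat f,r)\le\Phi(\lambda-D(r))\quad\text{for }r_0\le r\le n^c.\tag{1.3}$$

*(c) Let $s\le2$ and let $\lambda(r)$ be positive and nondecreasing. If*

$$\int_1^\infty e^{-\lambda(r)^2/2}\,\frac{dr}{r}<\infty,\tag{1.4}$$

*then the conclusion of (b) holds for any $T$ and any $\delta>0$, with $\lambda(r)$ in place of $\lambda$. If the integral diverges, no $T$ satisfies both $\overline R(T,r_1)<1$ and $\overline R(T,r)\le\Phi(\lambda(r)-D(r))$ for all large $r$.*

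Part (a) is a two-point bound of a familiar kind. By (b), when $s>2$ it can be attained at all large distances at once, up to the value of the constant $\lambda$. By (c), when $s\le2$ it cannot. For example, $\lambda(r)^2=2\log\log r+c\log\log\log r$ is then attainable exactly when $c>2$.

The following takes the place of (2.25) of [1].

**Corollary.** *Let $s,r_1,\delta>0$. There is one estimator $\hat f$, with $R_n(\hat f,r_1)\le R_n^*(r_1)+\delta$ for large $n$, which has these properties.*

*(i) If $\overline R(T,r')<1$ for some $r'<r_1$, then $\overline R(\hat f,r)<\underline R(T,r)$ for all $r$ beyond a bound depending on $T$.*

*(ii) Let $n'=\lceil2^{1/s}n\rceil$. There is an $r_0$ such that, for every $r\ge r_0$,*

$$\limsup_n\ \sup_{f\in W}P\{|\hat f_{n'}-f(0)|>r\psi_n\}\le\liminf_nR_n^*(r).\tag{1.5}$$

*No estimator has this property with a factor smaller than $2^{1/s}$.*

*(iii) Let $n'=\lceil\Gamma n\rceil$ with $\Gamma>2^{1/s}$. There are $r_0,c_1>0$ such that (1.5) holds without the limits, for all large $n$ and all $r$ with $r_0\le r\le c_1/\psi_n$.*

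In (ii) and (iii) the competitor is unrestricted and may be chosen anew for each $r$.

The letters $C,c$ will denote positive constants which may change from line to line. They do not depend on $n$, on $f\in W$, on $r$, or on running indices. The norm $\|\cdot\|$ is that of $L^2$. Earlier work is discussed in Remarks 1, 3 and 4.

## 2. The Cases $W_2$ and $W_3$

Up to (2.15) the argument holds for every $s>0$.

We begin with the function which defines $G$. The integral $H(p)=\int(|p(t)|-|t|^s)_+^2\,dt$ is convex and continuously differentiable in the coefficients of $p$, and tends to infinity with them. Let $p_0$ minimize it subject to $p(0)=1$, and put

$$g=\operatorname{sgn}(p_0)\,(|p_0|-|t|^s)_+ .$$

Then $g$ is the unique element of least norm in the convex set $\{F\in\mathcal F:F(0)=1\}$. It is continuous, piecewise smooth and of bounded support, and $tg'(t)$ is bounded. Moreover,

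$$\int g\,t^l\,dt=0\quad(1\le l\le m),\qquad\int g=qG^2,\qquad\int|g||t|^s\,dt=(q-1)G^2.\tag{2.1}$$

The first relations express the stationarity of $p_0$. For the second, note that the dilation $F(t)\mapsto\rho F(t\rho^{-1/s})$ preserves $\mathcal F$ and multiplies norms by $\rho^q$. Hence $H(p_0+\rho-1)\ge\rho^{2q}G^2$, with equality at $\rho=1$, and we equate derivatives there. The third follows from $\int g=\int gp_0=G^2+\int|g||t|^s$. We write $g_\rho(t)=\rho g(t\rho^{-1/s})$.

Let $g_*=(1-|t|^s)_+$ and $G_*=\|g_*\|$. Direct integration gives $G_*^2=4s^2/((s+1)(2s+1))$ and the last two relations of (2.1) for $g_*,G_*$. If $s\le2$, the polynomial $1$ is stationary by symmetry. If $s>2$, then $g_*\ne g$, because $\int g_*t^2\,dt>0$. Since $g_*\in\mathcal F$,

$$g=g_*\quad\text{if }s\le2,\qquad\qquad G_*>G\quad\text{if }s>2.\tag{2.2}$$

*The lower bound.* Put $\tau_n=(\psi_n/L)^{1/s}$. Let $F_i=p_i+u_i$, $0\le i\le k$, be members of $\mathcal F$ with bounded support. By smoothing $u_i/|t|^s$ we obtain infinitely differentiable $F_{in}\in\mathcal F$ which equal $p_i$ near $0$, vanish outside a fixed interval, and tend to $F_i$ in $L^2$. Define

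$$f_{in}(y)=b-\sqrt{\psi_n}+\psi_nF_{in}(y/\tau_n)\qquad(|y|<h),\tag{2.3}$$

and spread the remaining mass uniformly over $[h,h+1]$. For large $n$ these densities are in $W$. They are smooth on $(-h,h)$, and their derivatives of orders $1,\dots,m$ at $0$ tend to zero, so they also meet the further conditions of [1].

Let $P_i$ be the law of the sample under $f_{in}$, and let $\ell_i=\log dP_i/dP_0$. We have $f_{in}/f_{0n}\to1$ uniformly, $n\tau_n\psi_n^2=b/v^2$, and $n\tau_n^2\psi_n^2\to0$. Expansion of the logarithm and the central limit theorem therefore give, jointly under $P_0$,

$$\ell_i\ \Rightarrow\ \frac{Z(F_i-F_0)}{v}-\frac{\|F_i-F_0\|^2}{2v^2},\tag{2.4}$$

where $Z$ is Gaussian white noise. Consider the event $\mathcal E=\{|T_n-f_{0n}(0)|\le r_1\psi_n\}$. It satisfies

$$P_0(\mathcal E)\ge1-R_n(T,r_1),\qquad P_i(\mathcal E)\le R_n(T,r)\quad\text{if }F_i(0)-F_0(0)>r+r_1.\tag{2.5}$$

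Take $F_0=-g_\rho$ and $F_1=g_\rho$ with $2\rho>r+r_1$. Put $d=2z(\rho)$ and $y=d\lambda-d^2/2$. The Neyman–Pearson inequality reads

$$P_1(\mathcal E)\ge E_0[e^{\ell_1};\ell_1\le y]+e^y\big(P_0(\mathcal E)-P_0\{\ell_1\le y\}\big).$$

By (2.4) the first term tends to $\Phi(\lambda-d)$, and $P_0\{\ell_1\le y\}\to\Phi(\lambda)$. Letting $2\rho\downarrow r+r_1$, we obtain (a). The argument is equally valid along any subsequence of sample sizes.

*Kernel estimators.* Put $\theta=f(0)/\psi_n$. On $|t|<h/\tau_n$ we have $f(\tau_nt)/\psi_n=p(t)+u(t)$, with $p(0)=\theta$ and $|u|\le|t|^s$. For $K$ supported there, let

$$Y(K)=\frac1{n\tau_n\psi_n}\sum_{i=1}^nK(X_i/\tau_n),\qquad Y^0(K)=Y(K)-EY(K).$$

If $\int K=1$ and the moments of $K$ of orders $1,\dots,m$ vanish, then $EY(K)=\theta+\int Ku$.

For $x\ge1$ define $\rho_x$ by $z(\rho_x)=x$, and put $h_x=\rho_x^{1/s}$ and $K_x(t)=g(t/h_x)/(qG^2h_x)$. By (2.1),

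$$\sigma_x:=v\|K_x\|=\frac{\rho_x}{qx},\qquad B_x:=\int|K_x||t|^s\,dt=(q-1)x\sigma_x.\tag{2.6}$$

Thus $B_x$ bounds the bias of $Y(K_x)$. Also $\sigma_x$ is proportional to $x^{-\gamma}$, and $h_x$ to $x^{2\gamma}$. Put $N_x=Y^0(K_x)/\sigma_x$.

We use only $x\le J$, where $J$ is the largest integer with $\rho_J\psi_n\le c_0$, and $c_0$ is a sufficiently small constant. Let $e_x=(\rho_x\psi_n)^{\min(1,1/s)}$. Since $\int_{-h}^h|p_f|\le1+2Lh^{s+1}$, the coefficients of $p_f$ are bounded uniformly over $W$. Hence $|f(y)-f(0)|\le C|y|^{\min(1,s)}$ for $|y|<h$.

Now let $K(t)=h_x^{-1}k(t/h_x)$, where $k$ is a fixed bounded nonnull function of bounded support. It follows that $Y^0(K)/(v\|K\|)$ has variance between $a_1/b-Ce_x$ and $1+Ce_x$. It is a sum of $n$ independent centered terms, each at most $C\psi_nh_x^{-1/2}\le Ce_x/x$ in absolute value. For any fixed $C_1$, Bernstein's inequality gives

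$$P\{\pm Y^0(K)>\xi v\|K\|\}\le\exp\{-(1-Ce_x)\xi^2/2\}\qquad(0\le\xi\le C_1x).\tag{2.7}$$

Here $Ce_x$ is as small as we please if $c_0$ is small. In summing such bounds we use the following consequence of comparison with an integral:

$$\sum_{i\ge\Lambda j}\exp\{-aj^2(i/j)^{2\gamma}\}\le C_{a,\Lambda}\,j\exp\{-a\Lambda^{2\gamma}j^2\}\qquad(a>0,\ \Lambda\ge1).\tag{2.8}$$

We need a sharper bound for a range of bandwidths. Fix $\kappa\in(0,1)$ so small that, for large $n$, $x^2e_x\le n^{-c}$ whenever $1\le x\le n^{2\kappa}$. We claim that for fixed $\Lambda>1$, large $n$, $1\le k\le n^\kappa$ and $2\le\xi\le\log n$,

$$P\Big\{\sup_{k\le x\le\Lambda k}|N_x|>\xi\Big\}\le C_{s,\Lambda}\,e^{-\xi^2/2}+n^{-c}.\tag{2.9}$$

To see this, write $N_x=Y^0(\phi_x)/v$, where $\phi_x=h_x^{-1/2}g(\cdot/h_x)/G$ has norm one. The derivative of $\phi_x$ with respect to $\log x$ is the same dilation of $-\gamma(g+2tg')/G$. It is orthogonal to $\phi_x$ and has a constant norm $\omega>0$. So $N_x$ is absolutely continuous in $\log x$. Call its derivative $\omega M_x$.

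By the Berry–Esseen theorem, $P\{aN_x+a'M_x>y\}\le\Phi(-y)+Ce_x$, uniformly over unit vectors $(a,a')$ and $y\ge0$. Put $\xi'=\xi-1/\xi$. Taking $(a,a')$ proportional to $(\xi',\pm y)$, we get

$$P\{N_x>\xi',|M_x|>y\}\le2\Phi\big(-\sqrt{\xi'^2+y^2}\big)+Ce_x\le2\Phi(-\xi')e^{-y^2/2}+Ce_x .$$

Integrate this over $0\le y\le e_x^{-1/2}$, and use Chebyshev's inequality for larger $y$. The result is

$$E[|M_x|;N_x>\xi']\le3\Phi(-\xi')+Ce_x^{1/2}.$$

If $\sup N_x>\xi$, then either $N_k>\xi'$ or the path rises from $\xi'$ to $\xi$. In either case

$$1\le1\{N_k>\xi'\}+\xi\omega\int_k^{\Lambda k}|M_x|\,1\{N_x>\xi'\}\,\frac{dx}x .$$

Take expectations, use $\xi\Phi(-\xi')\le Ce^{-\xi^2/2}$, and repeat the argument for $-N_x$. This proves (2.9).

*The estimator.* Let $\lambda(\cdot)$ be positive and nondecreasing, possibly constant, and let $j_0$ be a large integer. For integers $j_0\le j\le J$ put $\lambda_j'=\min(\lambda(\rho_j),\log j)$ and

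$$\lambda_j=\lambda_j'-j^{-1/2}\quad(j\le n^\kappa),\qquad\lambda_j=\log j\quad(j>n^\kappa),\tag{2.10}$$

$$S_j^\pm=Y(K_j)\pm(B_j+\lambda_j\sigma_j-r_1).\tag{2.11}$$

For large $j_0$ we have $\lambda_j>0$ and $S_j^-<S_j^+$. Let $[V_j^-,V_j^+]$ be intervals containing $[S_j^-,S_j^+]$, to be specified below.

Start from $\hat\theta_{j_0-1}=T_n/\psi_n$. For $j=j_0,\dots,J$ let $\hat\theta_j$ be the point of $[V_j^-,V_j^+]$ nearest to $\hat\theta_{j-1}$. The estimator is $\hat f_n=\psi_n\hat\theta_J$.

Since $\min(\hat\theta_{j-1},V_j^+)\le\hat\theta_j\le\max(\hat\theta_{j-1},V_j^-)$, the event in (1.2) occurs whenever

$$V_j^+\ge\theta-r_1\quad\text{and}\quad V_j^-\le\theta+r_1\qquad(j_0\le j\le J).\tag{2.12}$$

For the same reason, for each $j$,

$$\hat\theta_J\le\max\Big(V_j^+,\ \max_{i>j}S_i^-\Big).\tag{2.13}$$

Now let $r_0\le r\le c_0/\psi_n$, with $r_0$ large. Put $x=D(r)/2$ and $j=\lfloor x\rfloor$. Then $j_0\le j\le J$ and $r+r_1=2\rho_x$, so that $r=(2q+o(1))j\sigma_j$ as $r\to\infty$.

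If $S_j^+>\theta+r$, then (2.6) and Taylor's formula give

$$N_j>2qj(x/j)^{1/q}-2(q-1)j-\lambda_j\ge D(r)-\lambda_j-1/j .$$

If $S_i^->\theta+r$ with $i>j$, then $N_i>(r-r_1)/\sigma_i=(2q+o(1))j(i/j)^\gamma$. By (2.7), (2.8) and $q^2>q$, these latter events have total probability at most $e^{-2qj^2}$.

Suppose that the intervals have been widened so little that, for these $r$ and $j$,

$$P\{V_j^+>\theta+r\ge S_j^+\}\le e^{-2(1+c)j^2},\tag{2.14}$$

and likewise for the lower endpoints. Since $D(r)\le2j+2$, we obtain from (2.13) and its mirror image

$$R_n(\hat f,r)\le3\exp\Big\{-\tfrac12(1-Ce_j)\big(D(r)-\lambda_j-1/j\big)^2\Big\}.\tag{2.15}$$

If $r\le n^c$ with $c<\kappa/q$, then $j\le n^\kappa$ for large $n$, and $j^2e_j\to0$. Put $y=D(r)-\lambda_j'$, which lies between $j$ and $2j+2$. The right member of (2.15) is then at most $4e^{-\sqrt j/2}e^{-y^2/2}\le\Phi(-y)$. As $\lambda_j'\le\lambda(r)$, we conclude that (2.14) implies (1.3).

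*Widening the intervals when $s>2$.* Condition (2.12) is endangered only at those $j$ where the bias of $Y(K_j)$ is nearly $\pm B_j$. We shall arrange that only the largest such $j$ and its neighbors matter. The reason this is possible is that a nearly extreme bias at a wide bandwidth lets us correct the moments of a narrower kernel at almost no cost. The narrower kernel may then be built from $g_*$, which is strictly better by (2.2).

Fix $\beta>0$ so small that

$$\frac{G_*}{G}\cdot\frac{2-4\beta(q-1)}{1+\beta}>2(1+\beta).\tag{2.16}$$

Let $K_j^*(t)=g_*(t/h_j)/(qG_*^2h_j)$. Then

$$\int K_j^*=1,\qquad\int K_j^*|t|^s\,dt=B_j,\qquad v\|K_j^*\|=\frac{G}{G_*}\sigma_j .$$

The $l$th moment of $K_j^*$ has the form $\mu_lh_j^l$.

The Gram matrix of $1,t,\dots,t^m$ with weight $|g|$ is nonsingular. So there are functions $\chi_1,\dots,\chi_m$, each equal to $|g|$ times a polynomial, with $\int\chi_lt^{l'}dt=1\{l=l'\}$ for $0\le l'\le m$. Put $\chi_{li}(t)=h_i^{-1}\chi_l(t/h_i)$. For $\Lambda j\le i\le J$ define

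$$\tilde K_{ji}=K_i+\frac{1+\beta}\beta\sum_{l=1}^m\mu_l\Big(\frac{h_j}{h_i}\Big)^l\chi_{li},\qquad K_{ji}=(1+\beta)K_j^*-\beta\tilde K_{ji}.$$

Then $\int K_{ji}=1$, and the moments of $K_{ji}$ of orders $1,\dots,m$ vanish.

Take $\Lambda$ so large that the coefficients of the $\chi_{li}$ are at most one in absolute value and $|\tilde K_{ji}-K_i|\le|K_i|$. In particular,

$$|Y^0(\tilde K_{ji})|\le U_i:=|Y^0(K_i)|+\sum_l|Y^0(\chi_{li})| .$$

By (2.7), $P\{U_i>B_j/4\}\le C\exp\{-cj^2(i/j)^{2\gamma}\}$, with $c$ depending only on $s$. After increasing $\Lambda$, which still depends only on $s$, (2.8) gives for large $j$

$$P\Big\{\max_{\Lambda j\le i\le J}U_i>B_j/4\Big\}\le e^{-3j^2}.\tag{2.17}$$

Let $\tilde B_{ji}=\int|\tilde K_{ji}||t|^s\,dt$, and define

$$V_{ji}^\pm=Y(K_{ji})\pm\big((1+2\beta)B_j-\beta\tilde B_{ji}\big),$$

$$V_j^+=\max\Big(S_j^+,\max_iV_{ji}^+\Big),\qquad V_j^-=\min\Big(S_j^-,\min_iV_{ji}^-\Big).$$

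The range of $i$ is $\Lambda j\le i\le J$, and an empty range is ignored.

We first verify (2.14). For every $f\in W$ we have $EV_{ji}^+\le\theta+(2+3\beta)B_j$. Outside the event in (2.17), the inequality $V_{ji}^+>\theta+r$ for some $i$ therefore implies

$$(1+\beta)Y^0(K_j^*)>r-(2+4\beta)B_j=\big(2-4\beta(q-1)+o(1)\big)j\sigma_j .$$

By (2.16) this gives $Y^0(K_j^*)>2(1+\beta)j\,v\|K_j^*\|$. By (2.7) the probability of this is at most $e^{-2(1+\beta)j^2}$. The lower endpoints are treated in the same way. Hence (2.14) holds, and with it (1.3).

It remains to bound the probability that (2.12) fails. By symmetry it is enough to consider the upper endpoints. Fix $f$ and $n$, and put

$$d_j=\frac{B_j+\int K_ju}{\sigma_j}=\frac1{\sigma_j}\int|K_j|\big(|t|^s+u\operatorname{sgn}K_j\big)\,dt .$$

The integrand is nonnegative, and $V_j^+<\theta-r_1$ implies $N_j<-\lambda_j-d_j$. Call $j$ *critical* if $d_j<\log j$. If there are critical indices in $[j_0,J]$, let $i$ be the largest. It is not random. Every $j$ falls into at least one of three groups.

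A) *The index $j$ is not critical, or $j>n^\kappa$.* Failure at $j$ requires $N_j<-\log j$. By (2.7) this has probability at most $e^{-(\log j)^2/4}$.

B) *The index satisfies $j\le i/\Lambda$.* The function $\tilde K_{ji}$ never has the sign opposite to that of $K_i$, and $|\tilde K_{ji}|\le2|K_i|$. Hence, for large $j_0$,

$$\tilde B_{ji}+\int\tilde K_{ji}u\le2\sigma_id_i\le2\sigma_i\log i\le B_j/4 .$$

Since $\int K_j^*u\ge-B_j$, it follows that $EV_{ji}^+\ge\theta+3\beta B_j/4$. Outside the event in (2.17), failure at $j$ requires $(1+\beta)Y^0(K_j^*)<-\beta B_j/2$. The probability of failure is thus at most $e^{-3j^2}+e^{-cj^2}$.

C) *The index satisfies $i/\Lambda<j\le i$ and $j\le n^\kappa$.* In (b), $\lambda$ is constant, and $\lambda_j\ge\lambda-1/\lambda\ge2$ for large $j_0$. By (2.9), the probability of any failure in this whole group is at most $Ce^{-\lambda^2/2}+n^{-c}$, with $C$ depending only on $s$.

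The bounds in A) and B) are summable in $j$. Choose $j_0$ so that their sum over $j\ge j_0$ is less than $e^{-\lambda^2/2}$. Then (1.2) holds with $\delta=C_se^{-\lambda^2/2}$ for all large $n$, and (b) is proved.

**Remark 1.** The kernel $g$ is that of Sacks and Ylvisaker [2], and its relation to the hardest pair $\pm g_\rho$ belongs to the theory of Donoho [3]. Unsymmetric two-point bounds such as (a) are standard in adaptive estimation; see Lepski [4] and Brown and Low [5]. The idea of combining intervals from many bandwidths comes from [4] and from Goldenshluger and Nemirovski [6]. Devroye, Lerasle, Lugosi and Oliveira [7] used it to free estimators of a mean from the confidence level. The proof of (2.9) is a form of Rice's count of upcrossings. The statistics $V_{ji}^\pm$ are the new element of the construction, and they are what permits a constant $\lambda$.

**Remark 2.** Even the constant in (b) is nearly exact. Suppose $z(r_1)\ge\lambda$, and start from $T_n=\psi_nY(K_x)$ with $x=z(r_1)$. Since $B_x+x\sigma_x=r_1$, (2.7) and (1.2) give $\overline R(\hat f,r_1)\le(C_s+2)e^{-\lambda^2/2}$. By (a), no estimator with this guarantee can lower the $\lambda$ in (1.3) by more than $O(\lambda^{-1}\log\lambda)$ as $\lambda\to\infty$.

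## 3. The Case $W_1$

Now let $s\le2$. We keep the notation of Section 2 and take $V_j^\pm=S_j^\pm$. Then (2.14) is trivial, so (2.15) and (1.3) hold.

Suppose that (1.4) holds. Then $\lambda(r)\to\infty$. Since $\lambda$ is monotone and $\rho_x$ is proportional to a power of $x$,

$$\sum_k\exp\Big\{-\tfrac12\big(\lambda'_{2^k}-2^{-k/2}\big)^2\Big\}<\infty.\tag{3.1}$$

Condition (2.12) can fail only if $|N_j|>\lambda_j$ for some $j$. For $j\le n^\kappa$ apply (2.9) to the $O(\log n)$ blocks $[2^k,2^{k+1}]$, and for $j>n^\kappa$ apply (2.7). Uniformly over $W$, the probability of failure is at most $o(1)$ plus a constant multiple of a remainder of the series (3.1). For large $j_0$ and $n$ this is less than $\delta$, which proves the first half of (c).

Suppose next that the integral diverges, and that $\overline R(T,r)\le\Phi(\lambda(r)-D(r))$ for all large $r$. We shall show that $\overline R(T,r_1)=1$.

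What distinguishes this case is that one function is least favorable for all bandwidths. Given finitely many $x\ge1$, choose $t_0$ with $t_0^s\ge2\rho_x$ for all of them, and put

$$F_0=|t|^s1\{|t|\le t_0\},\qquad F_x=F_0+2g_{\rho_x}=2\rho_x+\big[F_0-2\min(\rho_x,|t|^s)\big].$$

The bracket is at most $|t|^s$ in absolute value. So these functions belong to $\mathcal F$, and $F_x(0)-F_0(0)=2\rho_x$. Form the densities (2.3). By (2.4), jointly under $P_0$,

$$\ell_x\Rightarrow2xZ_x-2x^2,\qquad Z_x=Z(\phi_x).$$

By (2.5), on letting $r\uparrow2\rho_x-r_1$, we have for large $x$

$$\limsup_nP_x(\mathcal E)\le\Phi(\lambda(2\rho_x)-2x).\tag{3.2}$$

The $Z_x$ are standard normal. The correlation $\varrho$ of $Z_x$ and $Z_{x'}$ depends only on $w=|\log(x'/x)|$, and

$$0\le\varrho\le Ce^{-\gamma w},\qquad1-\varrho\ge c\min(1,w^2).\tag{3.3}$$

The first bound follows from $0\le g\le1$. The second holds because $1-\varrho\sim\omega^2w^2/2$ as $w\to0$, while $\varrho$ is continuous, is less than one for $w>0$, and tends to zero.

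Put $\xi_k=\max\big(\lambda(2\rho_{e^{k+1}}),\sqrt{\log k}\big)$. This sequence is nondecreasing, and $\sum e^{-\xi_k^2/2}=\infty$. Indeed, if $\xi_k=\sqrt{\log k}$ infinitely often, the partial sum up to such a $k$ is at least $\sqrt k$. Otherwise the divergence follows from that of (1.4).

Retain only those $k\ge k_0$ for which $\xi_k\le2\sqrt{\log k}$. The discarded terms are summable, so the series still diverges. For each retained $k$ form a block of points and events

$$x=\exp(k+l/\xi_k)\quad(l=0,1,\dots,\lfloor\xi_k/2\rfloor),\qquad A_x=\{Z_x>\xi_k+1/\xi_k\}.$$

The probabilities $P(A_x)$ in block $k$ sum to at least $ce^{-\xi_k^2/2}$. Let $Q$ be the number of events which occur in the blocks with $k\le k_1$. Then $EQ\to\infty$ as $k_1\to\infty$.

We next bound the variance of $Q$. Let $x$ be in block $k$ and $x'$ in block $k'\ge k$. By considering $Z_x+Z_{x'}$ we find

$$P(A_x\cap A_{x'})\le\Phi\Big(-(\xi_k+1/\xi_k)\sqrt{2/(1+\varrho)}\Big)\le P(A_x)\,e^{-\xi_k^2(1-\varrho)/4}.$$

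By (3.3), the last factor has a bounded sum over $x'$ in block $k$. Its sum over the blocks with $k<k'\le k+\log^2k$ is at most $Ck^{-c}\log^3k$, which is also bounded.

For the remaining pairs we use the fact that the covariance of the two indicators is at most $(2\pi)^{-1}\arcsin\varrho\le\varrho$. This follows by differentiating the bivariate normal distribution function in $\varrho$. These pairs contribute at most

$$C\sum_k\ \sum_{k'>k+\log^2k}e^{-\gamma(k'-k)}\log k'<\infty .$$

Thus $\operatorname{Var}Q\le C(1+EQ)$. By Chebyshev's inequality,

$$P\{Q=0\}\to0\qquad(k_1\to\infty).\tag{3.4}$$

Finally, for $x$ in block $k$ put $y_x=2x(\xi_k+1/\xi_k)-2x^2$. With $x$ ranging over the finitely many points of the blocks up to $k_1$,

$$P_0(\mathcal E)\le P_0\{\ell_x\le y_x\text{ for all }x\}+\sum_xe^{-y_x}P_x(\mathcal E).$$

For large $k_0$ we have $e^{-y_x}\Phi(\xi_k-2x)\le e^{-2x/\xi_k}$. Letting $n\to\infty$ and using (2.5) and (3.2), we obtain

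$$1-\overline R(T,r_1)\le P\{Q=0\}+C\sum_{k\ge k_0}\sqrt{\log k}\,\exp\big(-e^k/\sqrt{\log k}\big).$$

Let $k_1\to\infty$ and then $k_0\to\infty$. By (3.4), $\overline R(T,r_1)=1$. This completes the proof of the Theorem.

## 4. Comparison with Competing Estimators

We now prove the Corollary, for any $s>0$. Start the construction from estimators whose value of $R_n(\cdot,r_1)$ is within $\delta/2$ of $R_n^*(r_1)$. If $s>2$, use (b) with $\lambda$ so large that $C_se^{-\lambda^2/2}\le\delta/2$. If $s\le2$, use (c) with $\lambda(r)=\log(2+r)$ and with $\delta/2$ in place of $\delta$. In both cases $R_n(\hat f,r_1)\le R_n^*(r_1)+\delta$ for large $n$, and for large $r$

$$\overline R(\hat f,r)\le\Phi\big(\log(2+r)-D(r)\big).\tag{4.1}$$

For $0\le r'<r_1$,

$$D(r)-2z\big((r+r')/2\big)\ge c\,r^{1/(2s)}.\tag{4.2}$$

Assertion (i) follows from (4.1), (4.2), and part (a) with $r'$ in place of $r_1$.

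Taking $r'=0$ in (4.2) gives $\overline R(\hat f,r)\le\Phi(-2z(r/2))$ for large $r$. If $n'=\lceil2^{1/s}n\rceil$, then $r\psi_n\ge2^\gamma r\psi_{n'}$. Also $2z(2^{\gamma-1}r)=z(r)$. So the left member of (1.5) is at most $\Phi(-z(r))$. On the other hand, for $z(r)\ge1$,

$$\Phi(-z(r))\le\liminf_nR_n^*(r)\le\limsup_nR_n^*(r)\le2e^{-z(r)^2/2}.\tag{4.3}$$

The first inequality follows by applying (a), with $r_1=r$ and $\lambda=z(r)$, along any subsequence on which it would fail. The last follows from (2.7) for the estimator $\psi_nY(K_{z(r)})$. This proves (1.5).

Suppose that some estimator satisfied (1.5) for all large $r$ with $n'=\lceil\Gamma n\rceil$. By (4.3), its error probability at some fixed distance stays bounded away from one. We may therefore apply (a) along the sample sizes $n'$. Since

$$z(r\psi_n/\psi_{n'})^2=(n'/n)\,z(r)^2,\tag{4.4}$$

the left member of (1.5) is at least

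$$\Phi\big(-(\Gamma^{1/2}2^{-1/(2s)}+o(1))\,z(r)\big)\qquad(r\to\infty).$$

By (4.3) this forces $\Gamma\ge2^{1/s}$, and (ii) is proved.

For (iii), fix a small $\eta>0$. We have $D(r)\ge2^{-1/(2s)}z(r)$ and $\lambda_j\le\log j$. So if $r_0$ is large and $c_1$ is small, (2.15) gives, for large $n$,

$$R_n(\hat f,r)\le\exp\{-(1-\eta)2^{-1/s}z(r)^2/2\}\qquad(r_0\le r\le c_1/\psi_n).\tag{4.5}$$

For a lower bound on the same range, dilate $g$ slightly and smooth it as before (2.3). This gives $\tilde g\in\mathcal F$ of bounded support, with $1<\tilde g(0)<2$ and $\|\tilde g\|^2\le(1+\eta/2)G^2$. For $\iota=0,\pm1$ take the densities

$$b-2r\psi_n+\iota\,r\psi_n\,\tilde g\big(y/(\tau_nr^{1/s})\big)\qquad(|y|<h),$$

completed as in (2.3). They lie in the class when $c_1$ is small.

Let $\ell_\pm$ be the logarithms of the likelihood ratios with respect to $\iota=0$. Under $\iota=0$, their means are $-(1+o(1))z(r)^2\|\tilde g\|^2/(2G^2)$, uniformly as $r\psi_n\to0$, and their variances are at most $Cz(r)^2$. The values at $0$ for $\iota=\pm1$ differ by more than $2r\psi_n$. By Jensen's inequality,

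$$R_n^*(r)\ge\tfrac12E_0e^{\min(\ell_+,\ell_-)}\ge\tfrac12e^{E_0\min(\ell_+,\ell_-)}\ge\exp\{-(1+\eta)z(r)^2/2\}\tag{4.6}$$

on the range in (4.5), after adjusting $r_0$ and $c_1$. Choose $\eta$ so that $\Gamma(1-\eta)2^{-1/s}\ge1+\eta$. Then (4.4)–(4.6) give (iii).

**Remark 3.** The integral in (1.4) is the one which decides whether a smooth stationary Gaussian process, here in the time $\log r$, eventually stays below a boundary; see Qualls and Watanabe [8]. The second-moment argument for (3.4) is the classical one for such tests. An iterated logarithm caused by examining many bandwidths also appears in Armstrong's work [9] on testing at a point under unknown smoothness. In (c) the smoothness is known, and by (b) the effect disappears as soon as $s>2$.

**Remark 4.** The estimators of [1] require $\alpha>1/(2s+1)$. Their error is of exact order $n^{(\alpha-1)/2}$, which exceeds $\psi_n$ by a power of $n$.

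For a *single* loss function or confidence level, linear estimators are known to be nearly minimax; see [3], Donoho and Liu [10], and Juditsky and Nemirovski [11]. Korostelev [12] and Korostelev and Leonov [13] found exact minimax large-deviation asymptotics in regression. The bounds (4.3) and (4.6) are of these known kinds. Armstrong and Kolesár [14] compute the loss from tuning a one-sided confidence interval to the wrong quantile of its excess length.

The closest result known to us on one density estimator for all confidence levels is that of Ma, Verchand and Samworth [15]. For Hölder classes they attain the minimax quantiles up to constant factors. For the classes (1.1) and high confidence levels, the Corollary gives the exact factor: $2^{1/s}$ in sample size, or $2^{1/(2s+1)}$ in distance. The Theorem goes beyond this leading term. It determines the best normal deviate of the error probability to within a bounded quantity when $s>2$, and by a necessary and sufficient condition when $s\le2$.

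## 5. Concluding Remarks

The estimator constructed here uses $s$, $L$, $b$ and $h$, whereas those of [1] use at most the smoothness exponent. Apart from (1.2), our comparisons concern the worst case over the class. Some such convention is needed once all competitors are admitted, since a constant estimator cannot be beaten at a density where it happens to be correct.

The optimality statements concern the prescribed distance $r_1$, up to $\delta$, and all sufficiently large distances. We have not evaluated $r_0$, and we do not know whether the factor $2^{1/s}$ suffices for every $r>0$.
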